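\documentclass[a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\by}{\overrightarrow{\mathbf{y}}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\xm}{x_{\textnormal{min}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\textnormal{err}}
\newcommand{\diam}{\textnormal{diam}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Variable-sample consensus methods converge globally with three particles}
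\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C15, 90C26, 65K10, 60J20}
\keywords{Global optimization, stochastic optimization problems, consensus-based optimization, variable-sample methods, premature convergence}

\begin{abstract}
We study consensus-based particle methods for minimizing the expected value of a random cost. The expectation is replaced by an average over a sample that is redrawn at every iteration, and the consensus point is the best particle. We prove that redrawing the sample rules out premature consensus, provided that no spurious point is stationary for almost all realizations of the cost. A swarm whose size does not depend on the cost then finds the global minimizer of a multimodal problem from any initial configuration other than a consensus. Three particles suffice in every dimension. For a large but fixed sample size $M$ there is a dichotomy: if the realizations are stationary at the global minimizer, the particles converge to it almost surely and exponentially fast; otherwise they never reach consensus, and their error is of exact order $M^{-1/2}$. Growing sample sizes give almost sure convergence in both cases, or accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations. In contrast, the same iteration run on a fixed sample, or on the exact expectation, is trapped by local minimizers with positive probability.
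\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Many decision problems in engineering, statistics and machine learning ask for the point at which a random cost is smallest on average. Given a random vector $\bfY$ with values in $E\subset\R^k$ and a measurable cost $F:\Rd\times E\to\R$, one looks for the global minimizer $\xm$ of
\begin{equation*}
f(x):=\EE[F(x,\bfY)].
\end{equation*}
We are interested in the case where $f$ has many local minima and only values of $F$ are available.

Since $f$ cannot be evaluated, it is replaced by the average
\begin{equation*}
\hat f_M(x,\by):=\frac1M\sum_{j=1}^M F(x,\bfy^{(j)})
\end{equation*}
over a sample $\by=(\bfy^{(1)},\dots,\bfy^{(M)})$ of independent copies of $\bfY$. In the sample average approximation (SAA) the sample is drawn once \cite{shapiro}. Variable-sample (VS) methods draw a new one at every iteration $h$, possibly of a size $M_h$ that grows with $h$ \cite{homem}.

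Either strategy needs an optimizer. In consensus-based optimization (CBO) \cite{pinnau,cctt,cjlz} and its kinetic variants \cite{benfenati}, $N$ particles drift toward a consensus point and diffuse in proportion to their distance from it. The consensus point is a weighted mean that tends to the best particle as the weight parameter $\alpha$ tends to infinity. Bonandin and Herty combined this mechanism with SAA in \cite{bh-saa}, and with VS in \cite{bh-vs}, where they introduced the algorithm LKBO-FVSe. They model it by a Boltzmann-type equation, show that the solution concentrates at a point of nearly minimal cost, and give numerical evidence that resampling is the more efficient strategy. Their convergence result concerns infinitely many particles and well-prepared initial data, its parameter constraint degenerates as $\alpha\to\infty$, and its error bound does not involve $M$. It therefore remains to decide whether the particle algorithm converges globally, what the sample size controls, and whether redrawing the sample achieves anything that a fixed sample cannot. Schedules $\{M_h\}_h$ are also left open in \cite{bh-vs}.

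The main obstacle is premature consensus: the diffusion vanishes with the diameter of the swarm, so a finite swarm can freeze in the wrong well. The available theory deals with this by letting $N$ grow with the required accuracy and confidence \cite{fkr,brv}, by adding a noise that does not vanish at consensus \cite{bdp,fhkm}, or by assuming well-prepared data \cite{hjk}. When the consensus point is the best particle, Byeon, Ha and Won \cite{bhw} show that either consensus or global convergence occurs, and they bound the failure probability by the probability that no particle starts near the optimum. The finite-particle results for noisy objectives \cite{bm,bfmr} treat the noise as an error to be controlled, and they rely on conditions on the initial data or on the probability that particles visit a neighborhood of $\xm$.

In this paper we show that resampling removes the obstacle. We consider the iteration of \cite{bh-vs} with isotropic exploration and $\alpha=\infty$. Its parameters are chosen without reference to $F$, and $N=3$ is allowed in every dimension. Apart from regularity and growth conditions, we assume only that no point other than $\xm$ is stationary for almost every realization $F(\cdot,\bfY)$. The outcome is then decided by the size $\tau$ of the random gradient at $\xm$. If $\tau=0$, as in the benchmark of \cite{bh-vs}, all particles converge to $\xm$ almost surely and exponentially fast with a \emph{fixed} sample size. If $\tau>0$, consensus has probability zero, and after a time polynomial in $M$ the error is of exact order $M^{-1/2}$ (Theorem \ref{thm:fixed}). In both cases, a schedule that does not depend on $F$ makes the consensus point converge almost surely to $\xm$, and a geometric schedule attains the parametric rate in the total number of evaluations (Theorem \ref{thm:schedule}). These statements hold from every initial configuration other than a consensus. With a fixed sample, and even with the exact objective $f$, the same iteration fails with positive probability (Proposition \ref{prop:trap}).

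The mechanism is the following. At a spurious minimizer of $f$, each new sample average has a nonzero slope, so a very small swarm sees a linear function. On a linear function the best particle tends to lie at the edge of the swarm, and recentering at it makes the swarm grow. Hence the swarm can collapse only where the realizations are all stationary. As long as it does not collapse, its Gaussian exploration eventually finds the global well.

Several ingredients have precedents. That sampling error can act as a temperature is an old idea \cite{ball}. The alternative between $\tau=0$ and $\tau>0$ is familiar from stochastic gradient descent on strongly convex problems \cite{nsw}. The closest global result we know is due to Wojtowytsch \cite{woj}, who proves almost sure exponential convergence of stochastic gradient descent in the presence of local minima, for gradient noise that vanishes at the global minimizers and is elsewhere unbounded and able to carry the iterate into the optimal region. Here the sampling noise never displaces a particle, and $\bfY$ may take only two values. From the theory of evolution strategies we borrow the requirement that the step size grow on linear functions \cite{tah}, and the use of a potential that penalizes step sizes that are too small or too large \cite{aag}.

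Section \ref{sec:analysis} contains the algorithm and its convergence analysis. In Section \ref{sec:comparison} we compare it with the fixed-sample scheme, pass to finite $\alpha$, and discuss examples. Section \ref{sec:conclusion} lists what remains open.

\section{A variable-sample algorithm with finitely many particles}
\label{sec:analysis}

We first identify the admissible parameters (Subsection \ref{subsec:model}). We then construct a Lyapunov functional (Subsection \ref{subsec:drift}) and estimate the transitions into and out of the global well (Subsection \ref{subsec:well}). The convergence theorems follow in Subsections \ref{subsec:fixed} and \ref{subsec:schedule}.

\subsection{From the collision rule to a condition on the parameters}
\label{subsec:model}

Fix $N\ge2$, $\lambda,\sigma>0$ and a nondecreasing sequence of sample sizes $\{M_h\}_{h\ge0}$. The particles $x^1_h,\dots,x^N_h$ and the consensus point $c_h$ evolve by
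\begin{subequations}
\label{eq:alg}
\begin{align}
x^i_{h+1}&=x^i_h+\lambda(c_h-x^i_h)+\sigma|c_h-x^i_h|\,\xi^i_h,\\
c_{h+1}&=\operatorname{argmin}\big\{\hat f_{M_h}(x,\by_h):x\in\{x^1_{h+1},\dots,x^N_{h+1}\}\big\}.\label{eq:select}
\end{align}
\end{subequations}
The $\xi^i_h$ are standard Gaussian vectors, $\by_h$ is a sample of size $M_h$, and all of them are independent. Ties are resolved by the smallest index. The initial configuration consists of any $N$ points that are not all equal, and $c_0$ is any one of them. This is the limit $\alpha\to\infty$ of \cite[Algorithm 1]{bh-vs} with isotropic exploration, where the time step is absorbed into $\lambda$ and $\sigma$, and all particles collide at each iteration.

We describe the swarm by $c$ and the offsets $u=(u^1,\dots,u^N)$, $u^i:=x^i-c$. Thus $u$ belongs to the set $\mathcal X$ of nonzero elements of $(\Rd)^N$ with at least one vanishing component, and its Euclidean norm $|u|$ is comparable to the diameter of the swarm. One iteration reads
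\begin{equation*}
z^i:=(1-\lambda)u^i+\sigma|u^i|\xi^i,\qquad c'=c+z^j,\qquad (u')^i=z^i-z^j,
\end{equation*}
where $j$ is the selected index. We call the points $c+z^i$ the candidates. They are independent of the sample that ranks them, and $c$ is one of them. As $z$ and $u'$ differ by a translation and each has a vanishing component,
\begin{equation}
\label{eq:compare}
\frac{|z|}{2\sqrt N}\le|u'|\le2\sqrt N\,|z|,\qquad|c'-c|\le|u'|,
\end{equation}
whichever index is selected. By rotation invariance, $|z^i|=A_i|u^i|$, where $A_1,\dots,A_N$ are independent copies of
\[
A:=|(1-\lambda)e_1+\sigma\xi|,\qquad\xi\sim\mathcal N(0,I_d).
\]
Hence $|z|/|u|$ and $|u'|/|u|$ lie in $[\Lambda^{-1},\Lambda]$, where $\Lambda:=2\sqrt N\max_i\max\{A_i,A_i^{-1}\}$. Since $\PP(A\le t)=O(t^d)$, we have $\EE\Lambda^{1/2}<\infty$. In particular, $u'\in\mathcal X$ almost surely.

For a unit vector $e$, let $u^e$ be the value of $u'$ when the candidates are ranked by the linear function $x\mapsto e\cdot x$, and set
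\[
\chi:=\inf\big\{\EE\log|u^e|:u\in\mathcal X,\ |u|=1,\ |e|=1\big\}.
\]

\begin{assumption}
\label{ass:param}
The parameters $N,\lambda,\sigma$ satisfy $\EE\log A<0<\chi$.
\end{assumption}

\noindent In words, the particles contract toward a consensus point that stays still, and the swarm expands on linear functions. The condition does not involve $F$. By Jensen's inequality, its first half holds if $2\lambda>\lambda^2+d\sigma^2$, which is weaker than the constraint imposed in \cite{bh-vs}.

\begin{proposition}
\label{prop:param}
Let $d\ge1$.
\begin{enumerate}
\item Let $\lambda=1$ and $\sigma_c:=\exp(-\EE\log|\xi|)$. For every $N\ge3$ there is $\sigma_N<\sigma_c$ such that Assumption \ref{ass:param} holds for all $\sigma\in(\sigma_N,\sigma_c)$.
\item For any $\lambda,\sigma>0$ with $\EE\log A<0$, Assumption \ref{ass:param} holds for all $N\ge N_0(\lambda,\sigma,d)$.
\end{enumerate}
\end{proposition}

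\noindent We use Anderson's inequality \cite{anderson}, according to which $\PP(|\zeta-v|\le r)\le\PP(|\zeta|\le r)$ for a centered Gaussian vector $\zeta$ and all $v$ and $r$. We also need a version of it on half-spaces.

\begin{lemma}
\label{lem:half}
Let $\zeta\sim\mathcal N(0,s^2I_d)$ with $s\ge0$, and let $e\cdot v<0$. Then, for all $r\ge0$,
\[
\PP(|\zeta-v|>r,\ e\cdot\zeta>e\cdot v)\ge\PP(|\zeta|>r,\ e\cdot\zeta>e\cdot v).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:half}]
The case $s=0$ is trivial. Otherwise write $\zeta=(\zeta_1,\zeta_\perp)$ and $v=(v_1,v_\perp)$ in $\R e\oplus e^\perp$. By Anderson's inequality for $\zeta_\perp$ at fixed $\zeta_1$, we may assume $v_\perp=0$. Now fix $\zeta_\perp$. If $\zeta_1\ge0$, then $|\zeta_1-v_1|\ge|\zeta_1|$. On $(v_1,0)$, the reflection $t\mapsto v_1-t$ exchanges $|t|$ and $|t-v_1|$, and of two mirror points the one with $|t-v_1|>|t|$ has the larger Gaussian density. The inequality therefore holds on both ranges of $\zeta_1$.
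\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:param}]
Let $|u|=1$. By rotation invariance we may fix $e$.

(1) For $\lambda=1$, both $\chi$ and $\EE\log A$ equal $\log\sigma$ plus a constant. It is thus enough to show that $\chi>\EE\log A$. Let $u^k=0$. If $z^j=0$, then $u^e=z$. Otherwise we condition on $j$ and on $z^j=v$, where $e\cdot v<0$ almost surely. The $z^i$ with $i\ne j,k$ are then independent, each conditioned on $e\cdot z^i>e\cdot v$. By Lemma \ref{lem:half},
\[
|u^e|^2=|v|^2+\sum_{i\ne j,k}|z^i-v|^2\quad\text{stochastically dominates}\quad|z|^2=|v|^2+\sum_{i\ne j,k}|z^i|^2.
\]
Together with the concavity of the logarithm, this gives
\[
\EE\log|u^e|\ge\EE\log|z|=\frac12\EE\log\sum_i|u^i|^2A_i^2\ge\EE\log A.
\]
The last inequality is strict if at least two offsets are nonzero. If only one is nonzero, that particle is selected with probability $1/2$, so $\EE\log|u^e|=\EE\log A+\frac14\log(N-1)>\EE\log A$.

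For each $u$, the numbers $e\cdot z^i$ with $u^i\ne0$ are almost surely distinct and nonzero, so the selected point $z^j$ is almost surely continuous at $u$. For $\lambda=1$ the bound $\Lambda$ does not depend on $u$, and dominated convergence shows that $\EE\log|u^e|$ is continuous on the compact set $\{u\in\mathcal X:|u|=1\}$. Hence $\chi>\EE\log A$.

(2) We show that $\chi\to\infty$ as $N\to\infty$. Split the indices into pairs $\{i,k\}$, leaving out one index with zero offset if $N$ is odd. The weights $s_{ik}^2:=|u^i|^2+|u^k|^2$ sum to one, $z^i-z^k$ is Gaussian with covariance $\sigma^2s_{ik}^2I_d$, and $2|u^e|^2\ge\sum_{\{i,k\}}|z^i-z^k|^2$. The function $\log_-:=\max\{-\log,0\}$ is convex and nonincreasing, so the inequalities of Jensen and Anderson give
\[
\EE\log_-(2|u^e|^2)\le\EE\log_-(\sigma^2|\xi|^2).
\]
This bounds the negative part of $\log|u^e|$ in mean, uniformly in $N$ and $u$.

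For the positive part, put $g_i:=-\sigma e\cdot\xi^i-|1-\lambda|$ and $p:=\PP(g_1\ge1)\in(0,1)$. Then
\[
|u^e|\ge\sqrt N|z^j|-|z|,\qquad|z^j|\ge\max_i(-e\cdot z^i)\ge\max_i|u^i|g_i.
\]
Let $B>2$. If some $|u^i|$ is at least $B/\sqrt N$, then $\sqrt N|z^j|\ge B$ with probability at least $p$. Otherwise at least $N/(2B^2)$ indices satisfy $|u^i|^2\ge1/(2N)$. It then suffices that one of them has $g_i\ge\sqrt2B$, so the same conclusion holds when $N$ is large in terms of $B$. Moreover, $\PP(|z|>B/2)\le4\EE A^2/B^2\le p/2$ for large $B$. The positive part thus has mean at least $\frac p2\log\frac B2$ for all large $N$, and $B$ is arbitrary.
\end{proof}

\begin{remark}
Two particles are not enough. For $N=2$ we have $|u'|=A|u|$ whatever the objective. If $\EE\log A<0$, then by \eqref{eq:compare} the total distance traveled by $c_h$ is at most $|u_0|$ times a finite random variable of fixed law.
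\end{remark}

From now on Assumption \ref{ass:param} is in force. By the inequality $\exp(t)\le1+t+t^2\exp|t|$ and $\EE\Lambda^{1/2}<\infty$, there are $q\in(0,1/4]$ and $\theta_0<1$, depending only on $N,\lambda,\sigma,d$, such that
\begin{equation}
\label{eq:q}
\EE A^q\le\theta_0,\qquad\EE|u^e|^{-q}\le\theta_0|u|^{-q}\quad\text{for all }u\in\mathcal X,\ |e|=1.
\end{equation}

\subsection{Evolution of the Lyapunov functional $W$}
\label{subsec:drift}

We make three assumptions on the objective. The first restricts the critical points of $f$ only near $\xm$ and near infinity. In between, $f$ may have any number of wells, separated by barriers of any height.

\begin{assumption}
\label{ass:f}
The function $f$ has a Lipschitz gradient. There are $\mu>0$ and a compact, possibly empty, set $\K\not\ni\xm$ such that
\[
f(x)-f(\xm)\ge\mu|x-\xm|^2\ \text{ for all }x,\qquad|\nabla f(x)|\ge\mu|x-\xm|\ \text{ for }x\notin\K.
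\]
\end{assumption}

\noindent The second concerns the regularity of the realizations. We write $\|\cdot\|_2$ for the norm of $L^2(\PP)$.

\begin{assumption}
\label{ass:F}
\leavevmode
\begin{enumerate}
\item $|F(x,\bfy)-F(x',\bfy)|\le L(\bfy)(1+|x|+|x'|)|x-x'|$, where $\EE\exp(sL(\bfY))<\infty$ for some $s>0$.
\item The map $x\mapsto F(x,\bfY)-F(\xm,\bfY)$ is continuously differentiable from $\Rd$ to $L^2(\PP)$, with gradient $G(x,\bfY)$.
\item With $\tau:=\|G(\xm,\bfY)\|_2$, it holds that $\|G(x,\bfY)\|_2\le C(\tau+|x-\xm|)$ for some $C$.
\end{enumerate}
\end{assumption}

\noindent Item (3) follows from (1) if $\tau>0$. All three hold if $|\nabla_xF(\xm,\bfY)|$ and the Lipschitz constant of $\nabla_xF(\cdot,\bfY)$ have an exponential moment, but the realizations need not be differentiable (see Subsection \ref{subsec:examples}). The third assumption says that the realizations disagree at the spurious critical points of $f$. Proposition \ref{prop:trap} shows that it cannot be dropped.

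\begin{assumption}
\label{ass:noise}
For every $x\ne\xm$, it holds that $\PP(G(x,\bfY)\ne0)>0$.
\end{assumption}

These assumptions hold throughout the rest of the section. Except in the statements of the theorems, we take $\xm=0$ and $F(0,\bfy)=0$; subtracting $F(0,\bfy)$ does not affect \eqref{eq:alg}. Then $\mu|x|^2\le f(x)\le C|x|^2$. Constants $C$ may depend on the parameters, on $F$ and on the law of $\bfY$, but not on the sample size or on the state of the swarm.

For one iteration with sample size $M$, and constants $K\ge1$ and $\eta\in(0,1)$ to be chosen, we set
\[
\ell:=\frac{\tau}{\sqrt M},\qquad\varrho(x):=\big(f(x)+K^2\ell^2\big)^{1/2},
\]
and
\begin{equation*}
W:=R+\eta(U+Z),\qquad R:=\varrho(c)^q,\qquad U:=\sum_{i=1}^N|u^i|^q,\qquad Z:=R^2|u|^{-q}.
\end{equation*}
Here $R$ measures the error of the consensus point, $U$ penalizes a swarm that is too wide, and $Z$ penalizes one that is too narrow for its error. Note that
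\begin{equation}
\label{eq:Wlower}
f(c)^{q/2}\le W,\qquad\max_i|x^i|^q\le CW,\qquad\big(f(c)+\ell^2\big)^q|u|^{-q}\le CW,
\end{equation}
once $\eta$ is fixed. Primes denote values after the iteration.

\begin{proposition}
\label{prop:drift}
There are $K$, $\eta$, $\theta\in(0,1)$ and $C$ such that, for all sufficiently large $M$ and all $(c,u)\in\Rd\times\mathcal X$,
\begin{equation}
\label{eq:drift}
\EE W'\le\theta W+C\ell^q+CM^{q/2}\one_\K(c).
\end{equation}
\end{proposition}

\noindent The key step is to show that a small swarm sees a linear function wherever it is located. The relevant length is
\[
w(c):=M^{-1/2}\ \text{ for }c\in\K,\qquad w(c):=|c|+\ell\ \text{ for }c\notin\K.
\]

\begin{lemma}
\label{lem:linear}
For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds for all sufficiently large $M$, uniformly in $(c,u)$. If $|u|\le\delta w(c)$, there is a unit vector $e$, depending only on $c$ and the sample, with $\PP(u'\ne u^e)\le4\varepsilon$.
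\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Write $w=w(c)$ and $\hat G:=\frac1M\sum_jG(c,\bfy^{(j)})$, so that $\EE\hat G=\nabla f(c)$.

\emph{Step 1: there is $\kappa>0$ with $\PP(|\hat G|<\kappa w)\le\varepsilon$.} By Assumption \ref{ass:F},
\[
\|\hat G-\nabla f(c)\|_2\le C(\ell+M^{-1/2}|c|).
\]
If $c\notin\K$ and $|c|\ge B\ell$, with $B\ge1$ and $M$ large, Chebyshev's inequality gives $|\hat G|\ge\mu|c|/2\ge\mu w/4$ with probability at least $1-\varepsilon$.

In the remaining cases, either $c\in\K$, or $\tau>0$ and $|c|<B\ell\le1$. Then $w\le C_BM^{-1/2}$, and $c$ lies in a fixed compact set on which the continuous function $\|G(\cdot,\bfY)\|_2$ is positive, by Assumption \ref{ass:noise}. Some coordinate of $G(c,\bfY)$ therefore has second moment at least $2m^2$, where $m>0$ does not depend on $c$. Its third absolute moment is bounded by Assumption \ref{ass:F}(1). If its variance is below $m^2$, its mean exceeds $m$ in modulus, and Chebyshev's inequality applies again. Otherwise, by the Berry--Esseen theorem \cite[Theorem 2.1.3]{vershynin}, the distribution function of its standardized sample mean is within $CM^{-1/2}$ of the normal one. Hence $\PP(|\hat G|<tM^{-1/2})\le C(t+M^{-1/2})$ for all $t>0$, and the claim follows.

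\emph{Step 2: the remainder is small.} For $|v|,|v'|\le\sqrt\delta\,w$, let
\[
\Delta(v,v'):=\hat f_M(c+v,\by)-\hat f_M(c+v',\by)-\hat G\cdot(v-v').
\]
Its mean is at most $C\sqrt\delta\,w|v-v'|$ in modulus, because $\nabla f$ is Lipschitz. Its standard deviation is at most $M^{-1/2}\omega|v-v'|$, where
\[
\omega:=\sup\big\{\|G(x,\bfY)-G(c,\bfY)\|_2:|x-c|\le\sqrt\delta\,w\big\}.
\]
If $c\notin\K$ and $|c|\ge\tau$, then $\omega\le Cw$ by Assumption \ref{ass:F}(3). Otherwise $c$ and $w$ are bounded, $M^{-1/2}\le Cw$, and $\omega\to0$ as $\delta\to0$ by uniform continuity. In all cases,
\begin{equation}
\label{eq:remainder}
\|\Delta(v,v')\|_2\le o(1)\,w|v-v'|\qquad\text{as }\delta\to0,\ M\to\infty,
\end{equation}
uniformly in $c,v,v'$.

\emph{Step 3: the rankings agree.} Let $e:=\hat G/|\hat G|$, or $e:=e_1$ if $\hat G=0$. Consider indices $i\ne k$ with $s^2:=|u^i|^2+|u^k|^2>0$; for all other pairs $z^i=z^k$. The vector $z^i-z^k$ is independent of $e$ and Gaussian, with covariance $\sigma^2s^2I_d$ and mean of norm at most $Cs$. Thus
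\[
\PP\big(|e\cdot(z^i-z^k)|\le t|z^i-z^k|\big)\le\PP\big(|e\cdot(z^i-z^k)|\le\sqrt t\,s\big)+\PP\big(|z^i-z^k|>s/\sqrt t\big)\le C\sqrt t.
\]
Fix $t>0$ so that these probabilities sum to at most $\varepsilon$. Next, $\PP(|z|>\sqrt\delta\,w)\le\delta\,\EE A^2\le\varepsilon$ for small $\delta$. Given $z$ with $|z|\le\sqrt\delta\,w$, Chebyshev's inequality and \eqref{eq:remainder} show that $|\Delta(z^i,z^k)|<\kappa tw|z^i-z^k|$ for all these pairs with probability at least $1-\varepsilon$, if $\delta$ is small and $M$ is large. Outside the four exceptional events, $\hat f_M(\cdot,\by)$ and $x\mapsto e\cdot x$ order the distinct candidates in the same way, so $u'=u^e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
Let $\theta_1:=(1+\theta_0)/2$. The vector $e$ of Lemma \ref{lem:linear} is independent of $z$, so \eqref{eq:q} applies to it. On the event $u'\ne u^e$ we use the Cauchy--Schwarz inequality and $\EE\Lambda^{2q}<\infty$. This yields a $\delta>0$, fixed from now on, such that
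\begin{equation}
\label{eq:expand}
\EE|u'|^{-q}\le\theta_1|u|^{-q}\ \text{ if }|u|\le\delta w(c),\qquad\EE|u'|^{-q}\le C|u|^{-q}\ \text{ always}.
\end{equation}

Let $\varepsilon\in(0,1/2]$. Until the end of the proof, constants $C$ do not depend on $\varepsilon$, $K$ or $\eta$. We have $|x|\le C\varrho(x)$, and $\varrho$ is $C$-Lipschitz because $|\nabla f|\le C\sqrt f$. Assumption \ref{ass:F} gives
\[
\|\hat f_M(x,\by)-f(x)\|_2\le CM^{-1/2}(\tau+|x|)|x|\le C(K^{-1}+M^{-1/2})\varrho(x)^2.
\]
Let $\G$ be the event that $|\hat f_M(\cdot,\by)-f|\le\varepsilon\varrho^2$ at all candidates. If $K$ and $M$ are large in terms of $\varepsilon$, Chebyshev's inequality and the selection rule give
\begin{equation}
\label{eq:good}
\PP(\G^c\mid z)\le\varepsilon,\qquad\varrho(c')^2\le\frac{1+\varepsilon}{1-\varepsilon}\min_i\varrho(c+z^i)^2\ \text{ on }\G.
\end{equation}
We also take $M$ so large that $K\ell\le1$. Put $R_*:=\min_i\varrho(c+z^i)^q\le R$. On $\G$ we have $R'\le(1+\varepsilon)R_*$, and hence $|z^j|^q\le|c|^q+|c'|^q\le CR$. On $\G^c$ we use $R'\le R+C|z|^q$ and $|z^j|\le|z|$. Since $U'\le\sum_i|z^i|^q+N|z^j|^q$, we obtain from \eqref{eq:compare} and \eqref{eq:q} that
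\begin{align}
\EE R'&\le\EE R_*+C\varepsilon(R+U),\label{eq:R}\\
\EE U'&\le\theta_0U+CR+C\varepsilon U,\notag\\
\EE Z'&\le R^2\,\EE|u'|^{-q}+C\varepsilon(U+Z).\notag
\end{align}
By \eqref{eq:expand}, the term $R^2\,\EE|u'|^{-q}$ is at most $\theta_1Z$ if $|u|\le\delta w(c)$. If $|u|>\delta w(c)$, it is at most
\[
\begin{cases}
CM^{q/2}&\text{if }c\in\K,\\
CR&\text{if }c\notin\K\text{ and }f(c)\ge K^2\ell^2,\\
CK^{2q}\ell^q&\text{if }c\notin\K\text{ and }f(c)<K^2\ell^2.
\end{cases}
\]
Writing $\mathcal E:=K^{2q}\ell^q+M^{q/2}\one_\K(c)$, we conclude that for some constant $C_1$
\begin{equation}
\label{eq:UZ}
\EE(U'+Z')\le(\theta_1+C\varepsilon)(U+Z)+C_1R+C\mathcal E.
\end{equation}

Let $\theta_2:=(1+\theta_1)/2$ and $B:=2(C_1+1)/(1-\theta_1)$. We claim that for a suitable $\eta$, independent of $\varepsilon$ and $K$,
\begin{equation}
\label{eq:claim}
\EE W'\le(1-\eta)R+\eta\theta_2(U+Z)+C\varepsilon(R+U+Z)+C\mathcal E.
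\end{equation}
There are three cases. If $f(c)<K^2\ell^2$, then $R\le C\mathcal E$, and \eqref{eq:claim} follows from \eqref{eq:R} and \eqref{eq:UZ}. If $U+Z\ge BR$, it follows because $C_1R\le\frac{1-\theta_1}{2}(U+Z)-R$. Both arguments work for every $\eta\in(0,1)$.

In the last case, $f(c)\ge K^2\ell^2$ and $U+Z<BR$. Then $c\ne0$, and $|u|$, $\varrho(c)$ and $|c|$ are comparable. The candidate coming from the largest offset is Gaussian, with mean $O(|c|)$ and standard deviation comparable to $|c|$. The set $\{f\le f(c)/2\}$ contains a ball about $0$ of radius comparable to $|c|$, so this candidate falls in it with probability bounded below. On that set $\varrho^2\le\frac34\varrho(c)^2$. Hence $\EE R_*\le(1-\gamma_0)R$ for a constant $\gamma_0\in(0,1)$, and \eqref{eq:claim} holds with $\eta:=\gamma_0/(C_1+1)$.

Finally, $R+U+Z\le W/\eta$. We choose $\varepsilon$ so small that $\theta:=\max\{1-\eta,\theta_2\}+C\varepsilon/\eta<1$, then $K$, and then the lower bound on $M$.
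\end{proof}

\begin{remark}
\label{rem:det}
If $F$ does not depend on $\bfy$ and $\K=\emptyset$, all sampling errors in the two proofs vanish. Then $\EE W'\le\theta W$, and $\eta$, $\theta$ and the constants in \eqref{eq:Wlower} depend on $f$ only through $\mu$ and the Lipschitz constant of $\nabla f$.
\end{remark}

Let $W_h$ be the value of $W$ at $(c_h,u_h)$ with $M=M_h$. Since $W$ is nonincreasing in $M$, inequality \eqref{eq:drift} with $M=M_h$ bounds the conditional expectation of $W_{h+1}$. In particular, if $M_0$ is large,
\begin{equation}
\label{eq:apriori}
\EE W_h\le\theta^hW_0+CM_{h-1}^{q/2}\qquad\text{for all }h\ge1.
\end{equation}

\subsection{Entrance into and exit from the global well}
\label{subsec:well}

It remains to control the last term of \eqref{eq:drift}. Fix $a_0>0$ with $f>2a_0$ on $\K$, and let $a\in(0,a_0]$. The next two lemmas show that $c_h$ enters $\{f\le a\}$ in polynomial time, and that it climbs back above the level $2a$ at a superpolynomially small rate. In both, $M_0$ is assumed to be large in terms of $a$, independently of the initial state. By the Markov property, they may be applied from any starting time.

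\begin{lemma}
\label{lem:enter}
There is $b\ge1$, depending only on $N,\lambda,\sigma,d$, such that for all $t\in\mathbb N$
\[
\PP\big(f(c_h)>a\text{ for all }h\le t\big)\le2(1+W_0)\exp(-t/M_t^{\,b}).
\]
\end{lemma}

\begin{proof}
Write $M=M_t$, and let $\bar W:=CM^{q/2}\ge1$ bound the last term of \eqref{eq:apriori} for $h\le t$. Set $k:=\lceil2\log_2M\rceil$ and $J:=k+1$, and let $T$ be the first time at which $f(c_h)\le a$. The event in question does not depend on the sample sizes after time $t$, so we may take them equal to $M$.

Suppose first that $f(c_0)>a$ and $W_0\le4\bar W$. By \eqref{eq:Wlower}, for large $M$,
\[
|c_0|\le M,\qquad M^{-1}\le|u_0|\le M.
\]
With probability $\PP(4\sqrt N\le A\le8\sqrt N)^{Nk}$, all factors $A_i$ of the first $k$ iterations lie in $[4\sqrt N,8\sqrt N]$. Then \eqref{eq:compare} gives $2|u_h|\le|u_{h+1}|\le16N|u_h|$ for $h<k$, whatever the samples are. Consequently,
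\[
M\le|u_k|\le(16N)^kM,\qquad|c_k|\le|c_0|+\sum_{h=1}^k|u_h|\le3|u_k|.
\]
In the next iteration, the candidate coming from the largest offset has density at least $C^{-1}|u_k|^{-d}$ on the unit ball. It falls in $\{f\le a/4\}$ with probability at least $C_a^{-1}|u_k|^{-d}$. In that case \eqref{eq:good} gives $f(c_J)\le3(a/4+K^2\tau^2/M_0)\le a$ with conditional probability at least $1/2$. Multiplying these bounds, and absorbing the constants into one power of $M$, we find
\[
\PP(T\le J)\ge p:=M^{1-b},
\]
where $b$ depends only on $N,\lambda,\sigma,d$.

To remove the restriction on $W_0$, we use a weight of the type introduced in \cite{hm}, namely $\Psi_h:=1+pW_h/(2\bar W)$. For large $M$ we have $\theta^J\le1/2$, so \eqref{eq:apriori} gives, whenever $f(c_0)>a$,
\[
\EE[\Psi_J;\,T>J]\le1-p\one_{\{W_0\le4\bar W\}}+\frac{\Psi_0-1}{2}+\frac p2\le\Big(1-\frac p6\Big)\Psi_0.
\]
The last inequality is clear if $W_0\le4\bar W$. Otherwise $s:=\Psi_0-1>2p$, and the middle expression is at most $1+3s/4\le(1-p/6)(1+s)$. Iterating over blocks of length $J$ yields $\PP(T>t)\le(1+W_0)(1-p/6)^{\lfloor t/J\rfloor}$. The claim follows because $6J\le M$ for large $M$.
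\end{proof}

Let $\mathcal C_h$ be the event that $f(c_h)\le a$ and that, after time $h$, the sequence $f(c_t)$ exceeds $2a$ before it next takes a value in $[0,a]$.

\begin{lemma}
\label{lem:exit}
For all $h\ge0$, it holds that $\PP(\mathcal C_h)\le(1+\theta^hW_0)\exp(-M_h^{1/4})$.
\end{lemma}

\begin{proof}
Write $M=M_h$ and $k:=\lceil M^{1/3}\rceil$. The random variable $|F(x,\bfY)|/(1+f(x))$ is at most $CL(\bfY)$, so it has an exponential moment that is bounded uniformly in $x$. Bernstein's inequality \cite[Corollary 2.8.3]{vershynin} then provides $\kappa>0$ such that
\[
\PP\big(|\hat f_{M'}(x,\by)-f(x)|>s(1+f(x))\big)\le2\exp(-\kappa Ms^2)
\]
for all $x$, all $s\in(0,1/2]$ and all $M'\ge M$. If no candidate has such an error, then $1+f(c')\le(1+4s)(1+f(c))$. Choose $s:=a/(4k(1+2a))$. Such an iteration raises a value $f(c)\le2a$ by at most $a/k$. Hence, outside an event of probability at most $2Nk\exp(-\kappa Ms^2)$, the event $\mathcal C_h$ implies
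\begin{equation}
\label{eq:layer}
a<f(c_t)\le2a\qquad\text{for }t=h+1,\dots,h+k.
\end{equation}
In this layer $c\notin\K$ and $W\ge a^{q/2}$, so \eqref{eq:drift} gives $\EE W'\le\frac{1+\theta}2W$ for large $M$. The probability of \eqref{eq:layer} is therefore at most $a^{-q/2}(\frac{1+\theta}2)^{k-1}\EE W_{h+1}$. Both $k$ and $Ms^2$ are of order $M^{1/3}$, and \eqref{eq:apriori} completes the proof.
\end{proof}

By considering the last visit to $\{f\le a\}$, we see that for $s\le h\le t$
\begin{equation}
\label{eq:split}
\{f(c_t)>2a\}\subset\{f(c_r)>a\text{ for all }s\le r\le h\}\cup\bigcup_{s\le r<t}\mathcal C_r.
\end{equation}

\subsection{Convergence to the global minimum at fixed sample size}
\label{subsec:fixed}

We can now prove the main result. Set
\[
\err_h:=\max_i|x^i_h-\xm|,\qquad\diam_h:=\max_{i,k}|x^i_h-x^k_h|.
\]

\begin{theorem}
\label{thm:fixed}
Let Assumptions \ref{ass:param}, \ref{ass:f}, \ref{ass:F} and \ref{ass:noise} hold. There are $q,\beta>0$, depending only on $N,\lambda,\sigma,d$, and constants $M_\star$, $C$ and $\theta\in(0,1)$ with the following property. For every initial configuration other than a consensus there is $C_0$ such that, for every constant sample size $M\ge M_\star$:
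\begin{enumerate}
\item If $\tau=0$, all particles converge to $\xm$ almost surely. More precisely,
\[
\sup_h\theta^{-h}\err_h^q<\infty\ \text{ almost surely},\qquad\EE\,\err_h^q\le C_0M^{q/2}\exp(-h/M^\beta)\ \text{ for all }h.
\]
\item If $\tau>0$, then $\PP(\diam_h\to0)=0$, and for all $h\ge M^\beta$
\[
\EE\big(\sqrt M\,\err_h\big)^q+\EE\big(\sqrt M\,\diam_h\big)^{-q}\le C+C_0\theta^{h/2}.
\]
\end{enumerate}
\end{theorem}

\noindent Since $\diam_h\le2\,\err_h$, part (2) says that both quantities are of exact order $M^{-1/2}$ in probability, uniformly in time.

\begin{proof}
Take $a=a_0$, $n:=\lceil M^{b+1}\rceil$ and $\beta:=b+2$, so that $8n\le M^\beta$ for large $M$. For $t\ge n$, we apply \eqref{eq:split} with $s=t-n$ and $h=t$. Lemmas \ref{lem:enter} and \ref{lem:exit} and \eqref{eq:apriori} give, for large $M$,
\[
\PP(c_t\in\K)\le2(1+\EE W_{t-n})\exp(-M)+n(1+\theta^{t-n}W_0)\exp(-M^{1/4})\le M^{-q}(1+\theta^{t-n}W_0).
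\]
We now iterate \eqref{eq:drift} from time $h-n$ to time $h$, using this bound, \eqref{eq:apriori} and $\theta^n\le M^{-q}$. The result is
\begin{equation}
\label{eq:main}
\EE W_h\le CM^{-q/2}(1+\theta^{h/2}W_0)\qquad\text{for all }h\ge4n.
\end{equation}
For a given initial configuration, $W_0$ is bounded uniformly in $M$.

If $\tau>0$, the estimate in (2) follows from \eqref{eq:main} and \eqref{eq:Wlower}. By Fatou's lemma, $\liminf_h\diam_h^{-q}$ is almost surely finite, which excludes $\diam_h\to0$.

Let $\tau=0$, and let $S$ be the first time at which $c_h\in\K$. Now $\ell=0$, so $\theta^{-h}W_h$ stopped at $S$ is a supermartingale. In a state with $c\in\K$ we have $W\ge a_0^{q/2}$. Starting from such a state, the mean of the functional after $t$ iterations is thus at most $CM^{q/2}W$ for all $t$, by \eqref{eq:apriori}, and at most $CM^{-q/2}W$ for $t\ge4n$, by \eqref{eq:main}. The strong Markov property yields
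\begin{align*}
\EE W_{8n}&\le\EE[W_{8n};\,S>8n]+CM^{-q/2}\,\EE[W_S;\,S\le4n]+CM^{q/2}\,\EE[W_S;\,4n<S\le8n]\\
&\le\big(\theta^{8n}+CM^{-q/2}+CM^{q/2}\theta^{4n}\big)W_0\le W_0/3
\end{align*}
for large $M$ and every initial state. The same decomposition gives $\EE W_h\le CM^{q/2}W_0$ for all $h$. Hence $\EE W_h\le CM^{q/2}3^{-\lfloor h/(8n)\rfloor}W_0$, which proves the bound in mean.

In particular $\sum_h\PP(c_h\in\K)<\infty$, so almost surely $c_h$ visits $\K$ only finitely often. For each $s$, the process $\theta^{-h}W_h$, $h\ge s$, stopped at the first visit to $\K$ from time $s$ on, is a nonnegative supermartingale and therefore almost surely bounded. Almost surely one of these processes is never stopped. Thus $\sup_h\theta^{-h}W_h<\infty$.
\end{proof}

\subsection{Schedules of sample sizes}
\label{subsec:schedule}

We turn to the variant with growing sample size proposed in \cite{bh-vs}. Let $\mathcal N_h:=N\sum_{t<h}M_t$ be the number of evaluations of $F$ in the first $h$ iterations.

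\begin{theorem}
\label{thm:schedule}
Under the assumptions of Theorem \ref{thm:fixed}, the following holds from every initial configuration other than a consensus.
\begin{enumerate}
\item If $M_h=\lceil(h+1)^\gamma\rceil$ with $0<\gamma\le1/\beta$, then $c_h\to\xm$ almost surely.
\item Let $1<\rho<\theta^{-2/q}$ and $\delta\in(0,1)$. There are $M$, $n$ and $C_\delta$ such that the schedule $M_h=\lceil M\rho^{\max\{h-n,0\}}\rceil$ gives
\[
\PP\big(\err_h>C_\delta\,\mathcal N_h^{-1/2}\big)\le\delta\qquad\text{for all }h\ge n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $a\in(0,a_0]$. We condition on the state at a deterministic time after which $M_h$ is large enough for Lemmas \ref{lem:enter} and \ref{lem:exit}. By \eqref{eq:split} and \eqref{eq:apriori}, for all later $h$,
\[
\PP\big(f(c_t)>2a\text{ for some }t\ge2h\big)\le C'\Big(M_h^{q/2}\exp(-h/M_{2h}^{\,b})+\sum_{r\ge h}\exp(-M_r^{1/4})\Big),
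\]
where $C'$ depends on that state. Since $\gamma b<1$, the right-hand side tends to zero. Hence $\limsup_hf(c_h)\le2a$ almost surely, and we let $a\to0$ along a sequence.

(2) Take $a=a_0$ and $n:=\lceil M^{b+1}\rceil$. For $h\ge n$, let $\mathcal S_h$ be the event that $c_t\notin\K$ for $n\le t<h$. By \eqref{eq:split} with $s=0$ and the two lemmas,
\[
\PP(\mathcal S_h^c)\le(1+W_0)\Big(2\exp(-M)+\sum_{r\ge0}\exp(-M_r^{1/4})\Big).
\]
We fix $M$ so large that this is at most $\delta/2$. By \eqref{eq:drift},
\[
\EE[W_{h+1};\,\mathcal S_{h+1}]\le\theta\,\EE[W_h;\,\mathcal S_h]+CM_h^{-q/2}.
\]
As $\theta\rho^{q/2}<1$, it follows that $\EE[W_h;\,\mathcal S_h]=O(\rho^{-qh/2})$. Since $\mathcal N_h=O(\rho^h)$, Markov's inequality and \eqref{eq:Wlower} complete the proof.
\end{proof}

\begin{remark}
In part (1), no parameter of the algorithm depends on the objective. Part (2) gives accuracy $\varepsilon$, at any prescribed confidence, with $O(\varepsilon^{-2})$ evaluations. This exponent is optimal in the minimax sense already for $F(x,\bfy)=|x-\bfy|^2$ with Gaussian $\bfY$, where finding $\xm$ amounts to estimating a mean.
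\end{remark}

\section{Comparisons and examples}
\label{sec:comparison}

\subsection{Failure of the fixed-sample scheme}
\label{subsec:trap}

We now show that the convergence proved above is due to resampling. For a related obstruction in evolution strategies, see \cite{ct}.

\begin{proposition}
\label{prop:trap}
Let Assumption \ref{ass:param} hold. Let $\tilde x$ be a local minimizer of $f$ near which $f$ is of class $\mathcal C^2$, with $H:=\nabla^2f(\tilde x)$ positive definite. For every sufficiently small $r>0$, in each of the following cases there is a nonempty open set of initial configurations from which, with probability at least $1/2$, no particle ever leaves the ball $B_r(\tilde x)$.
\begin{enumerate}
\item The candidates in \eqref{eq:select} are ranked by a fixed function $\phi$ that is close enough to $f$ in $\mathcal C^2(B_{2r}(\tilde x))$. The open set does not depend on $\phi$.
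\item They are ranked as in \eqref{eq:select} with a large constant sample size, Assumption \ref{ass:F} holds, and $\|G(x,\bfY)\|_2\le C|x-\tilde x|$ near $\tilde x$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\tilde x=0$ and $F(0,\bfy)=0$. Let $Q(x):=\frac12x\cdot Hx$, and let $\psi$ be a smooth function that equals one on $B_1(0)$ and has support in $B_2(0)$. For a function $\phi$, set $\phi^\circ:=Q+\psi(\cdot/r)(\phi-Q)$. As $f-Q$ vanishes at $0$ together with its first two derivatives, $\nabla^2f^\circ\to H$ uniformly as $r\to0$. Let $r$ be so small that $\frac23H\le\nabla^2f^\circ\le\frac32H$. For $s<r/2$, let $\mathcal O_s$ be the set of configurations in $B_s(0)$ with diameter larger than $s$.

In case (1), if $\phi$ is close enough to $f$, then $\frac12H\le\nabla^2\phi^\circ\le2H$, and the minimizer of $\phi^\circ$ lies in $B_s(0)$. Remark \ref{rem:det} applies to $\phi^\circ$, with constants independent of $\phi$ and $s$. In case (2), $F^\circ$ satisfies Assumptions \ref{ass:f}, \ref{ass:F} and \ref{ass:noise} with minimizer $0$, $\tau=0$ and $\K=\emptyset$.

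In both cases, $W_h$ is a nonnegative supermartingale for the modified objective, and $W_0\le Cs^q$ on $\mathcal O_s$. By the maximal inequality and \eqref{eq:Wlower}, the particles remain in $B_r(0)$ forever with probability at least $1-C(s/r)^q$. This is at least $1/2$ for small $s$. On that event the modified and the original iterations coincide.
\end{proof}

Case (2) shows that a spurious well at whose bottom the realizations agree is a trap, so Assumption \ref{ass:noise} is needed. Case (1) covers $\phi=f$. It also covers the SAA scheme $\phi=\hat f_M(\cdot,\by)$ with probability tending to one, provided that $\hat f_M\to f$ in $\mathcal C^2$ near $\tilde x$ in probability. If $\tilde x\ne\xm$ and the particles are drawn independently from a density that is positive near $\tilde x$, the failure probability of SAA therefore stays bounded away from zero as $M\to\infty$.

\subsection{Finite values of $\alpha$}
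\label{subsec:alpha}

In LKBO-FVSe, every consensus point, including the first, is the mean of the particles with weights proportional to $\exp(-\alpha\hat f_M(x^i,\by))$. We denote the error of this scheme, with isotropic exploration, by $\err_h^\alpha$.

\begin{corollary}
\label{cor:alpha}
In the setting of Theorem \ref{thm:fixed}, suppose that almost surely all level sets of $\hat f_M(\cdot,\by)$ have Lebesgue measure zero. Let the initial particles be drawn independently from an arbitrary density. Then, for every $\varepsilon>0$,
\[
\limsup_{h\to\infty}\ \limsup_{\alpha\to\infty}\ \PP(\err_h^\alpha\ge\varepsilon)\le
\begin{cases}0&\text{if }\tau=0,\\ C(\varepsilon\sqrt M)^{-q}&\text{if }\tau>0.\end{cases}
\]
\end{corollary}

\begin{proof}
We drive both schemes by the same random inputs, and in \eqref{eq:alg} we let $c_0$ be the best particle for the first sample. By induction, the particles of \eqref{eq:alg} are almost surely distinct, so $N-1$ candidates are independent nondegenerate Gaussian vectors given the past. The best particle is therefore almost surely unique at every iteration. Since $F(\cdot,\bfy)$ is continuous, a second induction gives $\err_h^\alpha\to\err_h$ almost surely as $\alpha\to\infty$. Thus the inner limit is at most $\PP(\err_h\ge\varepsilon)$. We apply Theorem \ref{thm:fixed} conditionally on the initial state and use bounded convergence.
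\end{proof}

\noindent Unlike in \cite{fkr,brv}, the number of particles is independent of $\alpha$, of the accuracy and of the confidence.

\subsection{Examples}
\label{subsec:examples}

The benchmark of \cite{bh-vs} is the stochastic Rastrigin function
\[
F(x,\bfY)=\frac1d\sum_{r=1}^d\big[Y_1x_r^2-10Y_2\cos(2\pi x_r)+10\big],
\]
where $Y_1,Y_2$ are independent with mean one and with uniform, exponential or normal law. Assumptions \ref{ass:f} and \ref{ass:F} hold with $\xm=0$, and
\[
G_r(x,\bfY)=\frac1d\big(2Y_1x_r+20\pi Y_2\sin(2\pi x_r)\big),\qquad\operatorname{Var}G_r(x,\bfY)\ge\frac{4x_r^2}{d^2}\operatorname{Var}Y_1.
\]
So Assumption \ref{ass:noise} holds and $\tau=0$. In every dimension, three particles with the parameters of Proposition \ref{prop:param}(1) and a large fixed sample size converge almost surely to the exact minimizer. For the normal law this is so even though the sample average is unbounded below at infinitely many iterations. By Proposition \ref{prop:trap}, the same particles can be trapped in any nondegenerate well of the deterministic Rastrigin function.

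The identity $\tau=0$ also holds for consistent nonlinear least-squares problems $F=|\Phi|^2$ with smooth $\Phi$ and $\Phi(\xm,\cdot)=0$. For a nonsmooth example with $\tau>0$, take $F(x,\bfy)=\phi(x)+\sum_r|x_r-y_r|$, where $\bfY$ is standard Gaussian and $\nabla\phi$ is Lipschitz. Then $G_r=\partial_r\phi+\operatorname{sign}(x_r-Y_r)$, Assumptions \ref{ass:F} and \ref{ass:noise} hold, and the theorems apply whenever $f$ satisfies Assumption \ref{ass:f}.

\section{Conclusion}
\label{sec:conclusion}

For a finite swarm that follows its best particle, redrawing the sample changes the long-time behavior. The swarm cannot collapse where the realizations of the cost disagree, and it reaches the global minimizer with a number of particles that does not depend on the problem. A large fixed sample size gives exact convergence precisely when the realizations are stationary at the minimizer. Otherwise it gives an error of order $M^{-1/2}$, which a schedule removes at the optimal statistical rate.

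Three questions remain. The proofs use isotropic exploration, whereas the experiments of \cite{bh-vs} use anisotropic exploration, for which one must also exclude the collapse of single coordinates. For finite $\alpha$, Corollary \ref{cor:alpha} fixes the time horizon before $\alpha$ and is not uniform in time. Finally, we have not optimized $M_\star$, $\theta$ and $\beta$. Our bounds for them deteriorate with $d$, so the small size of the swarm does not imply a cost independent of the dimension.

\end{document}
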